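# HOW BADLY MAY A TRUST REGION BE SCALED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moré and Sorensen proved that, on a compact level set, Newton's method with nearly optimal trust region steps has a limit point that satisfies the second order necessary conditions. They noted that scaling matrices with bounded condition numbers may be included. We determine how far this boundedness can be relaxed, for arbitrary normalized scaling matrices whose condition numbers are $O(\kappa_k)$ with $\{\kappa_k\}$ nondecreasing. For $C^2$ functions it cannot be relaxed. For $C^p$ functions with $3\le p<\infty$, the theorem survives in all dimensions if and only if $\sum\kappa_k^{-6}=\infty$. For $C^\infty$ functions the critical growth jumps from $k^{1/6}$ to $k^{1/3}$. The growth $k^{1/3}$ itself is safe for analytic functions but not for $C^\infty$ functions. For $C^3$ functions with nondegenerate critical points the exact condition is $\sum\kappa_k^{-3/2}=\infty$. The counterexamples use exact derivatives, exact and unique subproblem solutions, and the usual halving and doubling of the radius.

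**Key words.** trust region, scaling matrix, second order convergence, counterexample, Sard's theorem

## 1. Introduction.

The scaled trust region version of Newton's method for minimizing $f:R^n\to R$ obtains its step from the subproblem

$$\min\{\psi_k(w):\|D_kw\|\le\Delta\},\qquad \psi_k(w)=g_k^Tw+\tfrac12w^TB_kw. \tag{1.1}$$

Here $g_k=\nabla f(x_k)$, $B_k=\nabla^2f(x_k)$, the matrix $D_k$ is nonsingular, and the norm is Euclidean. Call $x$ a *second order point* if $\nabla f(x)=0$ and $\nabla^2f(x)$ is positive semidefinite.

Moré and Sorensen [1983] showed how to compute a step that attains a fixed fraction of the optimal decrease in (1.1). Their Theorem (4.7) says that, with such steps and a compact level set, the unscaled iteration stops at a second order point or has one as a limit point. They remark that the theory extends to matrices $D_k$ with uniformly bounded condition numbers. Our question is how fast the condition numbers may grow before the theorem becomes false.

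Conn, Gould, and Toint [2000, Chapter 6] develop the theory for uniformly equivalent norms and discuss ways to weaken that assumption. Sharp growth conditions have been studied mainly for a different matrix, an approximation to the Hessian, and for first order convergence. See Powell [1984], Toint [1988], and the complexity results of Diouane, Habiboullah, and Orban [2024]. For line search methods, the condition of Zoutendijk [1970] gives a critical limit point when $\sum\operatorname{cond}(D_k)^{-2}=\infty$. The recent second order theory of Rieussec and Bastin [2026] varies the rule for the radius. We know of no earlier sharp condition on $D_k$ for second order convergence.

The answer depends on the smoothness of $f$, far beyond the two derivatives that the algorithm uses. Normalize so that $\|D_k^{-1}\|=1$, suppose that $\operatorname{cond}(D_k)=O(\kappa_k)$ with $\{\kappa_k\}$ nondecreasing, and put

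$$\theta=\liminf_{k\to\infty}\frac{\log\kappa_k}{\log k}. \tag{1.2}$$

The theorem holds for all such scalings, all $n$, and all $f$ in a given class exactly when the condition in Table 1 holds.

TABLE 1. *Exact limits on the scaling.*

| Class of $f$ | Condition | Case $\kappa_k=k^\theta$ |
|---|---|---|
| $C^2$ | $\sup\kappa_k<\infty$ | $\theta=0$ |
| $C^p$, $3\le p<\infty$ | $\sum\kappa_k^{-6}=\infty$ | $\theta\le1/6$ |
| $C^\infty$ | $\theta<1/3$ | $\theta<1/3$ |
| analytic, or polynomial | $\theta\le1/3$ | $\theta\le1/3$ |
| $C^3$, nondegenerate critical points | $\sum\kappa_k^{-3/2}=\infty$ | $\theta\le2/3$ |

Section 2 states the algorithm and the theorem. Section 3 proves that the conditions are sufficient. Section 4 shows how a scaling can hold the iteration to a prescribed path, and Section 5 and the appendix supply the paths that prove necessity.

Throughout, $c$ and $C$ are positive constants independent of the iteration, and $a\asymp b$ means $cb\le a\le Cb$.

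## 2. The algorithm.

The following is Algorithm (4.2) of Moré and Sorensen, with scaling and with their condition (4.3) on the step.

ALGORITHM (2.1). *Let* $0<\mu<\eta<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, *and* $\beta_1,\beta_2>0$. *Given* $x_1$ *and* $\Delta>0$, *do the following for* $k=1,2,\dots$

1. Stop if $x_k$ is a second order point. Otherwise choose $D_k$.
2. Find $s$ with $\|D_ks\|\le\beta_2\Delta$ and $-\psi_k(s)\ge\beta_1\max\{-\psi_k(w):\|D_kw\|\le\Delta\}$.
3. Let $\rho=(f(x_k+s)-f(x_k))/\psi_k(s)$. If $\rho\le\mu$, replace $\Delta$ by a number in $[\gamma_1\Delta,\gamma_2\Delta]$ and return to 2.
4. Set $x_{k+1}=x_k+s$ and $\Delta_k=\Delta$.
5. Choose the next $\Delta$ in $[\gamma_2\Delta_k,\Delta_k]$ if $\rho\le\eta$, and in $[\Delta_k,\gamma_3\Delta_k]$ otherwise.

We always assume that $\Omega=\{x:f(x)\le f(x_1)\}$ is compact. A run *fails* if it is infinite and none of its limit points is a second order point.

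The size of $D_k$ needs some control, since even $D_k=(2\gamma_3)^kI$ can stall the iteration. Given a nondecreasing sequence with $\kappa_k\ge1$, we assume that

$$\max_{i,j\le k}\|D_i\|\,\|D_j^{-1}\|=O(\kappa_k). \tag{2.2}$$

Under either normalization $\|D_k^{-1}\|=1$ or $\|D_k\|=1$, this says just that $\operatorname{cond}(D_k)=O(\kappa_k)$. The sequence $\{\kappa_k\}$ is *safe* for a class of functions if no run satisfying (2.2) fails on a member of the class, in any dimension.

The examples make no use of the freedom in steps 2, 3, and 5. A run is *standard* if

- $\|D_k^{-1}\|=1$ for all $k$;
- every trial step is the unique global solution of (1.1);
- the radius is halved if $\rho\le\mu$, kept if $\mu<\rho\le\eta$, and doubled if $\rho>\eta$.

THEOREM (2.3). *Let* $\kappa_k\ge1$ *be nondecreasing and define* $\theta$ *by* (1.2). *Then* $\{\kappa_k\}$ *is safe*

(i) *for* $C^2$ *functions if and only if it is bounded;*

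(ii) *for* $C^p$ *functions, where* $p\ge3$ *is an integer, if and only if* $\sum\kappa_k^{-6}=\infty$;

(iii) *for* $C^\infty$ *functions if and only if* $\theta<1/3$;

(iv) *for real analytic functions, and likewise for polynomials, if and only if* $\theta\le1/3$;

(v) *for* $C^3$ *functions whose Hessian is nonsingular at every critical point if and only if* $\sum\kappa_k^{-3/2}=\infty$.

*Whenever the condition is violated, and for any* $\mu$ *and* $\eta$, *failure occurs in a convergent standard run on a coercive function of the class. In* (i)–(iv) *the limit is a critical point where the Hessian has a negative eigenvalue. In* (v) *the limit is not a critical point.*

The examples have three variables in (i) and (iv), four in (iii), and two in (v). In (ii) the number of variables depends only on $p$.

To identify solutions of (1.1) we use Lemma (2.3) of Moré and Sorensen, after a change of variables.

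LEMMA (2.4). *Let* $M=D^TD$ *with* $D$ *nonsingular. If* $\lambda>0$, $B+\lambda M$ *is positive definite,* $(B+\lambda M)s=-g$, *and* $\|Ds\|=\Delta$, *then* $s$ *is the only minimizer of* $g^Tw+\frac12w^TBw$ *subject to* $\|Dw\|\le\Delta$.

## 3. Convergence results.

The sufficient conditions come from one estimate of the decrease in a failing run. Its first term is the cubic decrease familiar from Cartis, Gould, and Toint [2012], applied to a scaled curvature of size $\kappa_k^{-2}$. The other two terms allow us to go beyond the exponent $1/6$.

LEMMA (3.1). *Consider a failing run that satisfies* (2.2). *If* $f\in C^2$ *then* $\{\kappa_k\}$ *is unbounded. If* $f\in C^3$, *and* $\{G_k\}$ *is a nonincreasing sequence with* $0\le G_k\le\|g_k\|$ *for large* $k$, *then for large* $k$

$$f(x_k)-f(x_{k+1})\ge c\left(\kappa_k^{-6}+\|g_k\|\kappa_k^{-3}+G_k^{3/2}\kappa_k^{-3/2}\right). \tag{3.2}$$

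*Proof.* The closure of $\{x_k\}$ is compact and contains no second order point. Hence there are $0<\epsilon\le L$ with

$$\max\{\|g_k\|,-\lambda_{\min}(B_k)\}\ge\epsilon,\qquad \|g_k\|\le L,\qquad\|B_k\|\le L .$$

Let $m_k(r)=\max\{-\psi_k(w):\|w\|\le r\}$. We claim that

$$m_k(r)\ge c(\|g_k\|r+r^2),\qquad 0<r\le1. \tag{3.3}$$

If $\|g_k\|\ge\epsilon$, the step of length $\epsilon r/L$ along $-g_k$ gives $m_k(r)\ge\epsilon r\|g_k\|/(2L)$, and $r^2\le r\|g_k\|/\epsilon$. Otherwise an eigenvector of suitable sign gives $m_k(r)\ge\epsilon r^2/2$. Since also $m_k(r)\ge\|g_k\|r-Lr^2/2$, we then have $\|g_k\|r\le(1+L/\epsilon)m_k(r)$. This proves (3.3).

Put

$$a_k=\min_{j\le k}\|D_j^{-1}\|^{-1},\qquad b_k=\max_{j\le k}\|D_j\|,\qquad K_k=b_k/a_k ,$$

so that $1\le K_k\le C\kappa_k$. For a trial radius $\Delta$ let $r=\Delta/b_k$. The trust region contains the ball of radius $r$, and $\|s\|\le\beta_2K_kr$. Suppose that $\rho\le\eta$. Then either $K_kr>1$, or (3.3) gives

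$$c(\|g_k\|r+r^2)\le f(x_k+s)-f(x_k)-\psi_k(s)\le CK_k^2r^2\,\omega(\beta_2K_kr), \tag{3.4}$$

where $\omega$ is the modulus of continuity of $\nabla^2f$ on the set of points within distance $\beta_2$ of $\Omega$.

If $\{\kappa_k\}$ is bounded, both alternatives give $r\ge c$, and $b_k\asymp1$. The radius is reduced only when $\rho\le\eta$, and is then multiplied by at least $\gamma_1$. It therefore stays bounded away from zero. By (3.3) each iteration reduces $f$ by a fixed amount, which is impossible. This is the argument of Moré and Sorensen.

If $f\in C^3$ then $\omega(t)\le Ct$. For large $k$, both alternatives show that $\rho\le\eta$ implies $r\ge cr_k$, where

$$r_k=K_k^{-3}+G_k^{1/2}K_k^{-3/2}.$$

The sequence

$$b_kr_k=a_k^3b_k^{-2}+G_k^{1/2}a_k^{3/2}b_k^{-1/2}$$

is positive and nonincreasing. A reduction at a late iteration $j\le k$ thus leaves a radius of at least $\gamma_1cb_jr_j\ge\gamma_1cb_kr_k$. It follows that $\Delta_k\ge c'b_kr_k$ for some $c'>0$, which we may take so small that $c'r_k\le1$. The accepted step reduces $f$ by at least $\mu\beta_1m_k(c'r_k)$, and (3.3) yields (3.2). ■

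The left side of (3.2) is summable, so sufficiency in (i) and (ii) follows. In the rest of this section we consider a failing run that satisfies (2.2), and write $f^*=\lim f(x_k)$ and $F_k=f(x_k)-f^*>0$.

For $C^\infty$ functions the gradient cannot be small at many well separated values of $f$. The tool is the quantitative Sard theorem of Yomdin [1983], in the following form (Yomdin and Comte [2004, Chapter 1]). *If $P$ is a polynomial of degree at most $p$ on $R^n$ and $S$ is a ball of radius $r$, then $\{P(x):x\in S,\ \|\nabla P(x)\|\le\epsilon\}$ can be covered by $N(n,p)$ intervals of length $\epsilon r$.*

LEMMA (3.5). *If* $f\in C^{p+1}$ *with* $p\ge2$, *then* $N\le C\kappa_N^{3+3n/p}$ *for all* $N$. *In particular,* $\theta\ge1/3$ *if* $f\in C^\infty$.

*Proof.* Let $0<\epsilon\le2L+2$, and cover $\Omega$ by $C\epsilon^{-n/p}$ balls of radius $\epsilon^{1/p}$. On each ball, the Taylor polynomial of degree $p$ at the center approximates $f$ and $\nabla f$ to within $C\epsilon$. Yomdin's theorem shows that

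$$\{f(x):x\in\Omega,\ \|\nabla f(x)\|\le\epsilon\}$$

can be covered by $C\epsilon^{-n/p}$ intervals of length $\epsilon$.

Let (3.2) hold for $k\ge k_0$, and put $\delta=\kappa_N^{-3}$. For $\epsilon=2^i\delta$ with $i\ge1$, consider the indices $k_0\le k\le N$ with

$$\epsilon/2\le\|g_k\|+\delta<\epsilon .$$

By (3.2) their values $f(x_k)$ are at least $c\delta\epsilon$ apart. Each interval contains at most $C/\delta$ of them, so there are at most $C\epsilon^{-n/p}/\delta$ such indices. Summing over $i$ gives $N-k_0\le C\delta^{-1-n/p}$. ■

For analytic functions we use the inequality of Łojasiewicz [1965]: near any $\bar x$ there are $c>0$ and $\sigma\in(0,1)$ with $\|\nabla f(x)\|\ge c|f(x)-f(\bar x)|^{1-\sigma}$. Its use for descent methods follows Absil, Mahony, and Andrews [2005].

LEMMA (3.6). *If* $f$ *is analytic then* $\theta>1/3$.

*Proof.* Since $\Omega\cap\{f=f^*\}$ is compact, there is $\sigma\in(0,1)$ with $\|g_k\|\ge cF_k^{1-\sigma}\ge cF_k$ for large $k$. Take $G_k=cF_k$ in (3.2). The third and second terms give, respectively,

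$$F_{k+1}^{-1/2}-F_k^{-1/2}\ge\tfrac12F_k^{-3/2}(F_k-F_{k+1})\ge c\kappa_k^{-3/2},$$

$$F_k^\sigma-F_{k+1}^\sigma\ge\sigma F_k^{\sigma-1}(F_k-F_{k+1})\ge c\kappa_k^{-3}.$$

For large $N$ let $l=\lceil N/2\rceil$. Sum the first inequality over $k_0\le k<l$ and the second over $l\le k\le N$. We obtain

$$F_l\le C\kappa_N^3N^{-2},\qquad F_l^\sigma\ge cN\kappa_N^{-3}.$$

Hence $\kappa_N^{3+3\sigma}\ge cN^{1+2\sigma}$, and $\theta\ge(1+2\sigma)/(3+3\sigma)>1/3$. ■

LEMMA (3.7). *Let* $f\in C^3$. *If* $\liminf\|g_k\|>0$, *or if the Hessian is nonsingular at every critical point, then* $\sum\kappa_k^{-3/2}<\infty$.

*Proof.* In both cases $\|g_k\|\ge cF_k^{1/2}$ for large $k$. This is clear in the first case. In the second, suppose that $\|g_k\|F_k^{-1/2}\to0$ along a subsequence. A further subsequence converges to a critical point $\bar x$ with $f(\bar x)=f^*$. Nonsingularity then gives $F_k\le C\|x_k-\bar x\|^2\le C\|g_k\|^2$, a contradiction.

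With $G_k=cF_k^{1/2}$, inequality (3.2) gives

$$F_k^{1/4}-F_{k+1}^{1/4}\ge\tfrac14F_k^{-3/4}(F_k-F_{k+1})\ge c\kappa_k^{-3/2},$$

and the left side is summable. ■

This completes the proof of sufficiency in Theorem (2.3).

## 4. Structure of the examples.

A standard run doubles the radius after a very successful step, so an example must produce rejected steps again and again. We begin with case (v), where this can be done explicitly.

LEMMA (4.1). *There is a coercive* $f\in C^\infty(R^2)$, *whose only critical point is a minimizer with positive definite Hessian, with the following property. If* $\sum\kappa_k^{-3/2}<\infty$, *then some standard run with* $\|D_k\|=O(\kappa_k)$ *converges to a point where* $\nabla f\ne0$.

*Proof.* Choose coercive $C^\infty$ functions $A$ and $E$ of one variable, each with a single, nondegenerate critical point, such that $A(t)=t$ and $E(t)=t+t^3$ on $[-1,1]$. Let $f(w,u)=A(w-u)+E(u)$. Then

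$$f(w,u)=w+u^3,\qquad |w|,|u|\le\tfrac12 .$$

Let $h_j$ be the least integer power of 2 with $h_j\ge\sigma\kappa_{2j-1}^{-1/2}$, where $\sigma>0$ is small. The $h_j$ are nonincreasing and $\sum h_j^3=O(\sigma^3)$. With $L=2/(1-\mu)$, prescribe

$$x_1=\Big((L+4)\sum_j h_j^3,\ 0\Big),\qquad s_{2j-1}=(-Lh_j^3,\ h_j),\qquad s_{2j}=(-4h_j^3,\ -h_j).$$

The points $x_{k+1}=x_k+s_k$ converge to the origin. Prescribe $\Delta_{2j-1}=4h_j$. Let $\Delta_{2j}=4h_j$ if $(1+\mu)/2\le\eta$, and $\Delta_{2j}=8h_j$ otherwise. For small $\sigma$ we have $\|s_k\|\le\Delta_k/2$.

Fix $k\in\{2j-1,2j\}$, drop subscripts, and put $q=-(g+Bs)$. For odd $k$,

$$B=0,\qquad q=(-1,0),\qquad q^Ts=Lh^3 .$$

For even $k$,

$$B=\operatorname{diag}(0,6h),\qquad q=(-1,3h^2),\qquad q^Ts=h^3 .$$

Define

$$v=\frac{\Delta^2}{q^Ts}\,q-s,\qquad M=I+\frac{vv^T}{v^Ts},\qquad D=M^{1/2}.$$

Since $v^Ts=\Delta^2-\|s\|^2\ge3\Delta^2/4$ and $\|v\|\le C/h$, we have $\|D^{-1}\|=1$ and $\|D\|\le Ch^{-2}\le C\kappa_k$. Moreover $s^TMs=\Delta^2$, and $(B+\lambda M)s=-g$ for $\lambda=q^Ts/\Delta^2>0$. By Lemma (2.4), $s_k$ is the unique solution for the radius $\Delta_k$.

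It remains to check the radii, starting from $\Delta=\Delta_1$. At an odd iteration the model is linear. The solution for the radius $R\Delta_k$ is therefore $Rs_k$, and its ratio is $\rho=1-R^2/L$. This equals $(1+\mu)/2>\mu$ for $R=1$ and is less than $\mu$ for $R\ge2$. Acceptance of $s_{2j-1}$ produces the radius $\Delta_{2j}$.

The even step has $\rho=5/4$, so the radius is doubled. It then equals $R\Delta_{2j+1}$ for a power of two $R\ge2$, and it is halved until it equals $\Delta_{2j+1}$. All trial points lie in the square $|w|,|u|\le\frac12$ if $\sigma$ is small. ■

The other four examples descend along a ridge toward a saddle point. Let $\phi\in C^2(R^m)$, and let $\{\delta_k\}$ be positive and decrease to zero with $\delta_{k+1}\asymp\delta_k$. We say that $\phi$ has a *path with slopes* $\delta_k$ if there are points $w_k\to w^*$ such that $\nabla^2\phi(w^*)=0$ and, for large $k$,

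$$\|\nabla\phi(w_k)\|\le C\delta_k,\qquad\|w_{k+1}-w_k\|\le C\delta_k,\qquad\phi(w_k)-\phi(w_{k+1})\ge c\delta_k^2. \tag{4.2}$$

We add two variables to $\phi$. The first, $y$, carries negative curvature. The second, $u$, is invisible to the quadratic model. The solution of (1.1) changes direction slightly when the radius is doubled, and a long tilted ellipsoid magnifies this change into a large displacement in $u$. The doubled step is then rejected.

LEMMA (4.3). *Let* $\phi$ *have a path with slopes* $\delta_k$. *Let* $E\in C^2(R)$ *be convex on* $[0,\infty)$, *with* $E(0)=E'(0)=E''(0)=0$. *Let* $\{r_k\}$ *be nonincreasing, with* $r_{k+1}\asymp r_k$, *and suppose that* $r_k\ge\delta_k$ *and* $E(r_k)\ge\delta_k^2$ *for large* $k$. *Then, for all small* $\epsilon>0$, *the function*

$$f(w,y,u)=\phi(w)-\tfrac12\epsilon y^2+y^4+E(u)$$

*has a standard run with* $\|D_k\|=O(r_k/\delta_k)$ *that converges to* $(w^*,0,0)$. *At this point the gradient vanishes and the Hessian has the eigenvalue* $-\epsilon$.

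*Proof.* Write $z=(w,y)$ and $f=f_0(z)+E(u)$. The iterates will be

$$x_k=(z_k,0),\qquad z_k=(w_k,(-1)^k\delta_k).$$

Fix $k$, write $\delta=\delta_k$, and put

$$s=(z_{k+1}-z_k)/\delta,\qquad g=\nabla f_0(z_k)/\delta,\qquad H=\nabla^2f_0(z_k),\qquad q=-(g+Hs).$$

The model at $x_k$ does not depend on $u$:

$$\psi_k(\delta t,u)=\delta^2\Psi(t),\qquad\Psi(t)=g^Tt+\tfrac12t^THt .$$

Until $\epsilon$ is fixed below, constants are independent of $\epsilon$, and $k$ is so large that $\|\nabla^2\phi(w_k)\|\le\epsilon$ and $12\delta^2\le\epsilon^2$. Thus $\|H\|\le\epsilon$ and $He_y=(-\epsilon+O(\epsilon^2))e_y$, where $e_y$ is the unit vector in the $y$ direction. Also $q=(-\nabla\phi(w_k)/\delta,0)+O(\epsilon)$. Taylor's theorem and (4.2) give $-\nabla\phi(w_k)^T(w_{k+1}-w_k)\ge c\delta^2$ for large $k$. For small $\epsilon$ we therefore have

$$\|s\|\le C,\qquad\|q\|\le C,\qquad q^Ts\ge c,\qquad|s_y|\ge1,\qquad q_y=O(\epsilon). \tag{4.4}$$

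*The subproblem in $z$.* The matrix

$$M=I-\frac{ss^T}{s^Ts}+\frac{qq^T}{q^Ts}$$

is positive definite and satisfies $Ms=q$. The first three bounds in (4.4) confine $(s,q)$ to a compact set, so $cI\preceq M\preceq CI$.

Let $\|t\|_M^2=t^TMt$ and $R_0=4\sup_k r_k/r_{k+1}$. For $1\le R\le R_0$ consider

$$\min\{\Psi(t):\|t\|_M\le R\|s\|_M\}. \tag{4.5}$$

If $1/(2R_0)\le\lambda\le2$ and $\epsilon$ is small, then $H+\lambda M$ is positive definite and

$$-(H+\lambda M)^{-1}g=(H+\lambda M)^{-1}(H+M)s=s/\lambda+O(\epsilon).$$

By continuity, some $\lambda$ in this interval puts this vector on the boundary in (4.5). Lemma (2.4) shows that it is then the unique solution $t(R)$. We have $t(R)=Rs+O(\epsilon)$, and the choice $\lambda=1$ shows that $t(1)=s$.

*The change of direction.* Let $v=e_y-(q_y/q^Ts)s$. Then $v^Tq=0$ and $v=e_y+O(\epsilon)$. Multiplying $(H+\lambda M)t(R)=q+Hs$ by $v^T$ gives

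$$\lambda v^TMt(R)=v^TH(s-t(R))=(R-1)\epsilon s_y+O(\epsilon^2).$$

For small $\epsilon$, the linear functional $\ell(t)=(4/\epsilon)\operatorname{sgn}(s_y)\,v^TMt$ thus satisfies

$$\ell(s)=0,\qquad\ell(t(R))\ge1\quad(2\le R\le R_0). \tag{4.6}$$

We may also assume that $-\Psi(s)=q^Ts+\frac12s^THs\ge c$.

Now fix $\epsilon$, and allow constants to depend on it. There is $C_1\ge1$ such that

$$|f_0(z_k+\delta t(R))-f_0(z_k)|\le C_1\delta^2,\qquad1\le R\le R_0. \tag{4.7}$$

*The scaling.* Put $U(t)=C_1r_k\ell(t)$. Let $\Delta_k$ be the least integer power of 2 with $\Delta_k\ge Ar_k$, where $A$ is a large constant. Define the positive definite matrix $D_k$ by

$$\|D_k(\delta t,u)\|^2=\Delta_k^2\,\frac{\|t\|_M^2}{\|s\|_M^2}+b\,(u-U(t))^2 . \tag{4.8}$$

Since $\delta\le r_k$, we have

$$\|(\delta t,u)\|^2\le Cr_k^2\|t\|^2+2(u-U(t))^2 .$$

For large $A$, the least eigenvalue of $D_k$ is therefore at least 1 when $b=2$. Taking $t=0$ shows that it is at most 1 when $b=1$. Choose $b\in[1,2]$ so that it equals 1. From (4.8), $\|D_k\|\le Cr_k/\delta_k$.

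For the radius $R\Delta_k$, the vectors $t$ that occur in the trust region are exactly the feasible points of (4.5). Since $t(R)$ lies on the boundary, the last term of (4.8) must vanish at a solution. The unique solution of (1.1) is thus

$$\big(\delta\,t(R),\ U(t(R))\big).$$

*The run.* For $R=1$ this step is $x_{k+1}-x_k$. Its predicted decrease is at least $c\delta^2$ and the error in the model is $o(\delta^2)$, so $\rho>\eta$ for large $k$.

For $2\le R\le R_0$, (4.6) gives $u\ge C_1r_k$. By convexity,

$$E(u)\ge C_1E(r_k)\ge C_1\delta^2 .$$

By (4.7) the step does not decrease $f$, and it is rejected.

Start at a large index $k_0$ with the radius $\Delta_{k_0}$. Each later iteration begins with $2\Delta_{k-1}=R\Delta_k$, where $R$ is a power of 2 in $[2,R_0]$. It halves the radius until $R=1$ and then accepts $x_{k+1}$. No iterate is a second order point, since $e_y^THe_y<0$.

Finally, consecutive terms of $\{r_k/\delta_k\}$ are comparable, so the bound on $\|D_k\|$ is preserved when the iterations are renumbered from 1. ■

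The choice $E(u)=u^3+u^4$, $r_k=\delta_k^{2/3}$ satisfies the hypotheses and gives

$$\|D_k\|=O(\delta_k^{-1/3}). \tag{4.9}$$

Only the values of $\phi$ near $w^*$ matter. In the classes $C^p$ and $C^\infty$ we can therefore use a cutoff function to make $\phi$, and hence $f$, coercive.

## 5. Convergence to saddle points.

We now prove necessity in cases (i)–(iv) by constructing paths.

**Polynomials.** Let $d\ge2$ be an integer, let $a=1/(2d-2)$, and put

$$\phi(w)=w^{2d},\qquad w_k=k^{-a},\qquad\delta_k=k^{-1-a}.$$

Then $\phi'(w_k)=2d\,\delta_k$ and $\phi(w_k)=k^{-1-2a}$, so (4.2) holds. By (4.9), the coercive polynomial

$$f(w,y,u)=w^{2d}-\tfrac12\epsilon y^2+y^4+u^3+u^4$$

has a standard run that converges to the origin with $\|D_k\|=O(k^{(1+a)/3})$. If $\theta>1/3$, this is $O(\kappa_k)$ for large $d$. This proves (iv).

**Functions of class $C^2$.** Let $\{\kappa_k\}$ be unbounded. Use the preceding path with $d=2$, so that $\delta_k=k^{-3/2}$, and put

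$$r_k=\min_{j\le k}\kappa_j\delta_j .$$

Then $\delta_k\le r_k\le\kappa_k\delta_k$ and $2^{-3/2}r_k\le r_{k+1}\le r_k$. Moreover $r_k/\delta_k=\min_{j\le k}\kappa_j(k/j)^{3/2}\to\infty$. Hence

$$\omega(t)=\sup_k\ 8(\delta_k/r_k)^2\min\{1,2t/r_k\}$$

is continuous and nondecreasing on $[0,\infty)$, with $\omega(0)=0$.

Define $E$ by $E''(u)=\omega(|u|)$ and $E(0)=E'(0)=0$. It is convex and coercive, and

$$E(r_k)\ge\omega(r_k/2)\,r_k^2/8\ge\delta_k^2 .$$

Lemma (4.3) gives a failing run with $\|D_k\|=O(\kappa_k)$. This proves (i).

**Smoothing the slopes.** In the two remaining cases $\sum\kappa_k^{-6}<\infty$; in (iii) this follows from $\theta\ge1/3$. For real $t\ge1$ put

$$\delta(t)=\sum_{j\ge1}\frac{\kappa_j^{-3}}{t+j},\qquad\delta_k=\delta(k).$$

This function decreases to zero, and

$$\delta_k\ge\tfrac12\kappa_k^{-3},\qquad\delta_{k+1}\asymp\delta_k,\qquad\delta(t)\ge c/t,\qquad|\delta^{(i)}(t)|\le i!\,t^{-i}\delta(t). \tag{5.1}$$

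By (4.9) and the first inequality, it suffices to find a path with slopes $\delta_k$.

Hilbert's inequality gives $\sum\delta_k^2\le\pi^2\sum\kappa_j^{-6}<\infty$. For a parameter $0<\nu\le1$ we may therefore define $\tau$ and $\Phi$ by

$$\tau(t)=1+\int_1^t\delta^\nu,\qquad\Phi(\tau(t))=\int_t^\infty\delta^2 .$$

By (5.1), $\tau$ maps $[1,\infty)$ onto itself. With $\tau_k=\tau(k)$ we have

$$-\Phi'(\tau)=\delta^{2-\nu},\qquad\tau_{k+1}-\tau_k\le\delta_k^\nu,\qquad\Phi(\tau_k)-\Phi(\tau_{k+1})\ge c\delta_k^2. \tag{5.2}$$

We also need

$$|\Phi^{(i)}(\tau)|\le C_i|\Phi'(\tau)|,\qquad i\ge1. \tag{5.3}$$

To see this, let $X_0=1/(t\delta^\nu)$ and $X_j=t^j\delta^{(j)}/\delta$ for $j\ge1$. Each is bounded, by (5.1). The operator $d/d\tau=X_0\,t\,d/dt$ maps each $X_j$ to a polynomial in these quantities, and $\Phi''/\Phi'=(2-\nu)X_0X_1$. By induction, every $\Phi^{(i)}/\Phi'$ is such a polynomial.

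**Functions of class $C^\infty$.** Suppose that $\theta\ge1/3$, and take $\nu=1$. For every $\sigma\in(0,1)$ we have $\kappa_j^{-3}\le Cj^{\sigma-1}$. Hence $\delta(t)\le Ct^{\sigma-1}$ and $\tau(t)\le Ct^\sigma$. Together with (5.3), this shows that $\Phi$ and all its derivatives decay faster than every power of $\tau$.

We use a spiral valley, an idea that goes back to Curry [1944]; see also Absil, Mahony, and Andrews [2005]. In polar coordinates $(r,\alpha)$, for $0<r<\frac12$, let

$$T=\big(r^{-3}-\sin(r^{-3}-\alpha)\big)^{2/3},\qquad\phi=\Phi(T),$$

and put $\phi(0)=0$. We have $T\asymp r^{-2}$, and each derivative of $T$ is bounded by a power of $1/r$. Thus $\phi$ is $C^\infty$ near the origin, where all its derivatives vanish.

The spiral $r=\tau^{-1/2}$, $\alpha=\tau^{3/2}$ tends to the origin and has speed at most 2. On it $T=\tau$, and the differential of $r^{-3}-\sin(r^{-3}-\alpha)$ reduces to $d\alpha$. Hence

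$$\|\nabla T\|=\tfrac23\tau^{-1/2}/r=\tfrac23 .$$

Let $w_k$ be the point with parameter $\tau_k$. By (5.2), for large $k$,

$$\|\nabla\phi(w_k)\|=\tfrac23\delta_k,\qquad\|w_{k+1}-w_k\|\le2\delta_k,\qquad\phi(w_k)-\phi(w_{k+1})\ge c\delta_k^2 .$$

This is a path with slopes $\delta_k$, and (iii) is proved.

**Functions of class $C^p$.** When only $\sum\kappa_k^{-6}<\infty$ is known, $\Phi$ may decay too slowly for the plane spiral to give a smooth function. Its turns must be separated in additional dimensions. The following lemma, proved in the appendix, gives (ii) and completes the proof of Theorem (2.3).

LEMMA (5.4). *Let* $p\ge3$ *be an integer and* $\sum\kappa_k^{-6}<\infty$. *There is a* $C^p$ *function, in a number of variables depending only on* $p$, *that has a path with slopes* $\delta_k=\delta(k)$.

## 6. Concluding remarks.

Lemmas (3.7) and (4.1) also settle the first order question. For $C^3$ functions, every infinite run satisfying (2.2) has a critical limit point if and only if $\sum\kappa_k^{-3/2}=\infty$.

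The nearly optimal step of Moré and Sorensen is essential to this result; the scaled Cauchy step tolerates less. To see this, take $f(x)=\frac12\|x\|^2$ in $R^2$, $x_1\ne0$, and an initial radius of at least $2\|x_1\|$. Let $D_k$ be symmetric with eigenvalues $1$ and $\kappa_k\ge2$, oriented so that $x_k$ is proportional to $(1,\kappa_k)$ in its eigenbasis. The minimizer along $-D_k^{-2}g_k$ is feasible, has $\rho=1$, and gives

$$\|x_{k+1}\|=\frac{\kappa_k^2-1}{\kappa_k^2+1}\,\|x_k\| .$$

Cauchy steps therefore stall if $\sum\kappa_k^{-2}<\infty$. For $\kappa_k=2k^\theta$ with $1/2<\theta\le2/3$, they can fail on this quadratic, while Algorithm (2.1) cannot fail on any function in class (v).

The examples use specially chosen starting points and nondiagonal scaling matrices. They mark the limits of any theory based on (2.2), but they do not show that a particular practical scaling rule fails. The sufficient conditions apply to diagonal scalings; we do not know whether they are sharp there.

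We have also not found the threshold when both the dimension and a finite degree of smoothness are fixed. Lemma (3.5) shows that some dependence on the dimension is unavoidable: for $\kappa_k=k^\theta$ with $1/6<\theta<1/3$, a failing example of class $C^{p+1}$ needs $n\ge p\,(1-3\theta)/(3\theta)$.

## Appendix.

We prove Lemma (5.4). The construction adapts the idea behind the example of Whitney [1935], a function that is not constant on an arc of critical points. Two published results are used.

The first is the embedding theorem of Assouad [1983]. There is an $m$, depending only on $p$, such that every compact interval has a map $\Gamma$ into $R^m$ with

$$\|\Gamma(a)-\Gamma(b)\|\asymp|a-b|^{1/(p+1)}. \tag{A.1}$$

The second is the extension theorem of Whitney [1934]. Suppose that a polynomial $P_a$ of degree at most $p$ is assigned to each point $a$ of a compact set, and that for all $a,b$ in the set

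$$|\partial^\beta(P_a-P_b)(b)|\le C\|a-b\|^{p+1-|\beta|},\qquad|\beta|\le p. \tag{A.2}$$

Then some $C^p$ function on the whole space has the Taylor polynomial $P_a$ at each $a$.

*The curve.* Take $\nu=1-1/p$ in Section 5, and regard $h=\delta^{1/p}$ as a function of $\tau$. By (5.2), $-\Phi'=h^{p+1}$. By (5.3), $|h'|\le Ch$, so $h$ varies by a bounded factor on intervals of bounded length.

Let $\Gamma$ satisfy (A.1) on $[0,\Phi(1)]$. For a constant $\sigma\in(0,1]$ define $w(\tau)=(X(\tau),Z(\tau))\in R^{m+2}$ by

$$X(\tau)=\frac1\sigma\int_\tau^{\tau+\sigma}\Gamma(\Phi(\xi))\,d\xi,\qquad Z(\tau)=h(\tau)(\cos\tau,\sin\tau).$$

With constants independent of $\sigma$, we have

$$\|X(\tau)-\Gamma(\Phi(\tau))\|\le C\sigma^{1/(p+1)}h(\tau)$$

and, for $|\tau-\tau'|\ge1$,

$$|\Phi(\tau)-\Phi(\tau')|^{1/(p+1)}\ge c\max\{h(\tau),h(\tau')\}. \tag{A.3}$$

By (A.1) we can therefore fix $\sigma$ so small that

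$$\|w(\tau)-w(\tau')\|\ge c\,|\Phi(\tau)-\Phi(\tau')|^{1/(p+1)},\qquad|\tau-\tau'|\ge1. \tag{A.4}$$

Since $X'(\tau)=[\Gamma(\Phi(\tau+\sigma))-\Gamma(\Phi(\tau))]/\sigma$, we also have $\|w'(\tau)\|\le Ch(\tau)$. The points $w_k=w(\tau_k)$ converge to $w^*=(\Gamma(0),0)$.

*The function.* Consider only those $k$ with $\tau_k\ge3$, and write $h_k=h(\tau_k)$. Define

$$\phi_k(X,Z)=\Phi(\arg Z)$$

on the sector where $Z\neq0$ has an argument in $(\tau_k-2,\tau_k+2)$, using that branch. By (5.3) and the chain rule, the derivatives of $\phi_k$ of order $j$ are

$$O\big(h_k^{p+1}\|Z\|^{-j}\big),\qquad1\le j\le p+1. \tag{A.5}$$

Assign to $w_k$ the Taylor polynomial $P_k$ of degree $p$ of $\phi_k$ at $w_k$, and assign the zero polynomial to $w^*$. We verify (A.2) for a pair $w_k,w_l$.

Suppose first that $|\tau_k-\tau_l|\le1$. Then $\phi_k=\phi_l$ near $w_l$. The segment from $w_k$ to $w_l$ lies in the sector and has $\|Z\|\ge ch_k$. By (A.5), the derivatives of $\phi_k$ of order $p+1$ are uniformly bounded on the segment, and Taylor's theorem gives (A.2).

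Suppose next that $|\tau_k-\tau_l|>1$, and let $d=\|w_k-w_l\|$. By (A.3) and (A.4),

$$h_k\le Cd,\qquad h_l\le Cd,\qquad|\Phi(\tau_k)-\Phi(\tau_l)|\le Cd^{p+1}.$$

Expand $P_k$ and $P_l$ about their own centers. Their constant terms differ by $O(d^{p+1})$, and by (A.5) their coefficients of degree $j\ge1$ are $O(d^{p+1-j})$. This gives (A.2) again.

The coefficients of $P_k$ tend to zero as $k\to\infty$, so the pairs that involve $w^*$ follow by taking limits. Whitney's theorem now provides $\phi\in C^p(R^{m+2})$ with $\nabla^2\phi(w^*)=0$ and, by (5.2),

$$\|\nabla\phi(w_k)\|=h_k^{p+1}/h_k=\delta_k,$$

$$\|w_{k+1}-w_k\|\le Ch_k(\tau_{k+1}-\tau_k)\le C\delta_k,$$

$$\phi(w_k)-\phi(w_{k+1})=\Phi(\tau_k)-\Phi(\tau_{k+1})\ge c\delta_k^2 .$$

These are the conditions (4.2). ■
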